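\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\epsilon}
\def\Xcal{\mathcal{X}}
\def\Gcal{\mathcal{G}}
\def\Mcal{\mathcal{M}}
\def\Ebb{\mathbb{E}}
\def\Pbb{\mathbb{P}}
\def\ghat{\hat{g}}
\def\rhat{\hat{r}}
\def\dist{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact criteria for the modes of convergence of stochastic\\ Optimistic Mirror Descent on coherent saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which step sizes and batch sizes make stochastic Optimistic Mirror Descent (OMD) converge on all coherent saddle point problems, and in which mode. Domains are compact and convex, the objective and the regularizer have Lipschitz gradients, and the steps respect the usual deterministic bound. Gradient errors are unbiased and dominated in distribution by a given square-integrable variable.

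We prove that the distance to the solution set tends to zero on every such problem, in probability or almost surely, if and only if the squared steps have a divergent sum and an explicit sequence of sums of independent real variables tends to zero in the same mode. For steps $n^{-1/2}$, nondecreasing batch sizes $m_n$ and exponential tails, the two criteria are $m_n\to\infty$ and $m_n/\log\log n\to\infty$. For bounded errors and vanishing steps, with nonincreasing update steps, a variant that uses one sample per iteration obeys the same criteria, with the ratio of its two steps in the role of the batch size.

A third mode appears when the batch size is one and the steps vanish without being square-summable. On nondegenerate bilinear problems with an interior solution, under bounded i.i.d.\ errors of scalar covariance, Euclidean OMD then converges in distribution to an explicit truncated Gaussian.
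\end{abstract}

\section{Introduction}

We study the last iterate of stochastic Optimistic Mirror Descent (OMD) for the saddle point problem
\begin{equation}\tag{SP}
\min_{x_1\in\Xcal_1}\max_{x_2\in\Xcal_2} f(x_1,x_2).
\end{equation}
Mertikopoulos et al.\ \cite{M19} stated that OMD converges on coherent problems with exact gradients, and almost surely on strictly coherent problems with noisy gradients. Ma, Aeron and Mansour \cite{MAM} re-examined the proofs and obtained the second statement only with high probability. Neither paper treats noisy OMD on problems that are coherent but not strictly so, such as bilinear games with an interior solution. We give necessary and sufficient conditions for convergence in probability and for almost sure convergence over both classes.

The set $\Xcal=\Xcal_1\times\Xcal_2$ is a product of compact convex subsets of Euclidean spaces. The field
\[
g(x)=(\nabla_{x_1}f(x),-\nabla_{x_2}f(x))
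\]
is $L_g$-Lipschitz, and $\Xcal^*$ is the set of saddle points. As in \cite{MAM}, the regularizer $h$ is $K$-strongly convex on $\Xcal$ and $\nabla h$ is $L_h$-Lipschitz. Its Bregman divergence and prox-mapping are
\[
D(p,x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x},\qquad
P_x(y)=\arg\min_{x'\in\Xcal}\{\ip{y}{x-x'}+D(x',x)\}.
\]

\subsection{Variational Inequalities and Coherence}

A point $x^*$ solves the Stampacchia inequality (SVI) if $\ip{g(x^*)}{x-x^*}\ge0$ for all $x\in\Xcal$. Every saddle point does. It satisfies the Minty inequality (MVI) at $x$ if $\ip{g(x)}{x-x^*}\ge0$.

\begin{definition}[\cite{M19,MAM}]
(SP) is \textbf{coherent} if
\begin{enumerate}
\item all solutions of (SVI) belong to $\Xcal^*$;
\item some $p\in\Xcal^*$ satisfies (MVI) at every $x\in\Xcal$;
\item each $x^*\in\Xcal^*$ satisfies (MVI) on a neighborhood of $x^*$ in $\Xcal$.
\end{enumerate}
It is \textbf{strictly coherent} if the inequality in Condition 2 is strict for $x\notin\Xcal^*$.
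\end{definition}

We do not need the uniform radius that \cite{MAM} imposes in Condition 3. Every convex-concave problem is coherent.

\subsection{Mirror Descent Algorithms}

Fix a random variable $R\ge0$ with $0<\Ebb R^2<\infty$. An \emph{oracle with envelope $R$} answers a call at $x$ with $g(x)+W$, where
\[
\Ebb[W\mid\text{past}]=0,\qquad \Pbb(\|W\|>t\mid\text{past})\le\Pbb(R>t)\quad\text{for all }t\ge0 .
\]
The law of $W$ may depend on $x$ and on all earlier calls.

\medskip
\noindent\textbf{Optimistic Mirror Descent (OMD)}: A \emph{schedule} consists of deterministic steps $0<\gamma_n\le\eta_n$ with $\sup_n\eta_n<\infty$, and batch sizes $m_n\ge1$. The iteration is
\begin{equation}\label{eq:omd}
Y_n=P_{X_n}(-\eta_n\ghat_n),\qquad X_{n+1}=P_{X_n}(-\gamma_n\rhat_n),
\end{equation}
where $\ghat_n$ and $\rhat_n$ are averages of $m_n$ calls at $X_n$ and at $Y_n$. The algorithm of \cite{M19,MAM} has $\eta_n=\gamma_n$. The use of a larger extrapolation step against noise is due to Hsieh et al.\ \cite{H20}.

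\medskip
\noindent\textbf{One-sample OMD}: Take $m_n=1$ and $\eta_n\le1$, make no call at $X_n$, and use in \eqref{eq:omd} the running average
\begin{equation}\label{eq:avg}
\ghat_1=0,\qquad \ghat_{n+1}=(1-\eta_n)\ghat_n+\eta_n\rhat_n .
\end{equation}
Gradient averaging of this kind is classical \cite{Rus}.

\medskip
We say that a schedule \emph{solves} a class of problems in a given mode if $\dist(X_n,\Xcal^*)\to0$ in that mode on every \emph{instance}. An instance consists of a problem in the class and a regularizer with $L_g\limsup_n\eta_n<K$, an initial point, and an oracle with envelope $R$.

\section{Main Results}

Without strictness, the closest almost sure results assume summable noise. Iusem et al.\ \cite{I17} require $\sum 1/m_n<\infty$ for the Euclidean method on pseudomonotone problems. Hsieh et al.\ \cite{H20} treat the unconstrained Euclidean method with $m_n=1$ under $\sum\gamma_n\eta_n=\infty$ and $\sum(\gamma_n^2+\gamma_n\eta_n^2)<\infty$; see also \cite{H22,YL}. Other approaches regularize the problem \cite{ZLS} or evaluate one sample at two points \cite{P23}.

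Our criteria are expressed through a clock attached to each class:
\[
w_n=\begin{cases}\gamma_n\eta_n&\text{for coherent problems},\\ \gamma_n&\text{for strictly coherent problems},\end{cases}
\qquad \tau_n=\sum_{k\le n}w_k .
\]
When $\tau_n\to\infty$, divide time into \emph{epochs} $I_r=\{n:r\le\tau_n<r+1\}$. Let $\zeta_{n,i}$ be i.i.d.\ symmetric real variables with $|\zeta_{n,i}|$ distributed as $R$, and set
\[
v_r=\sum_{n\in I_r}\frac{\gamma_n^2}{m_n},\qquad
Z_r=\sum_{n\in I_r}\frac{\gamma_n}{m_n}\sum_{i=1}^{m_n}\zeta_{n,i}.
\]

\begin{theorem}\label{thm:main}
Run OMD with a schedule such that $\sup_n\eta_n/\gamma_n<\infty$ or $m_n\to\infty$. Consider the coherent or the strictly coherent class, with its clock.
\begin{enumerate}
\item[(a)] The schedule solves the class in probability if and only if $\tau_n\to\infty$ and
\begin{equation}\tag{P}\label{P}
v_r\to0 .
\end{equation}
\item[(b)] It solves the class almost surely if and only if $\tau_n\to\infty$ and
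\begin{equation}\tag{AS}\label{AS}
\sum_r\Pbb(|Z_r|>\e)<\infty\quad\text{for every }\e>0 .
\end{equation}
\item[(c)] Let $\eta_n=\gamma_n$. The sequence $X_n$ itself converges almost surely to a random saddle point on every instance if and only if $\tau_n\to\infty$ and $\sum_n\gamma_n^2/m_n<\infty$. The same criterion applies to convergence of $X_n$ in probability.
\end{enumerate}
If $\tau_n\to\infty$, \eqref{P} holds and \eqref{AS} fails, there is an instance with i.i.d.\ errors on which $X_n$ converges in probability to the unique saddle point, yet almost no trajectory converges. For the coherent class this instance is bilinear.
\end{theorem}

The $Z_r$ are independent, so \eqref{AS} says that $Z_r\to0$ almost surely. Likewise \eqref{P} says that $Z_r\to0$ in probability. Convergence on all coherent problems is therefore equivalent to a scalar law of large numbers, in the block form that goes back to Prokhorov \cite{Pro}. No monotonicity of the schedule is assumed. For monotone schedules the criteria become explicit.

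\begin{corollary}\label{cor}
Suppose that $\tau_n\to\infty$ and that $T_n:=\gamma_n^2/(m_nw_n)$ is nonincreasing.
\begin{enumerate}
\item[(a)] \eqref{P} holds if and only if $T_n\to0$.
\item[(b)] \eqref{AS} implies $T_n\log\tau_n\to0$. The converse holds if $\Ebb e^{cR}<\infty$ for some $c>0$.
\item[(c)] If $T_n=O(\tau_n^{-c})$ for some $c>0$, then \eqref{AS} holds if and only if $\sum_nm_n\Pbb(R>\e m_n/\gamma_n)<\infty$ for every $\e>0$.
\end{enumerate}
\end{corollary}

For the coherent class with $\eta_n=\gamma_n$ we have $T_n=1/m_n$. With nondecreasing $m_n$ and exponential tails, the exact conditions are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\dist(X_n,\Xcal^*)\to0$ & $\dist(X_n,\Xcal^*)\to0$ & $X_n$ converges,\\
 & in probability & almost surely & either mode\\ \hline
$\gamma_n$ constant & $m_n\to\infty$ & $m_n/\log n\to\infty$ & $\sum 1/m_n<\infty$\\
$\gamma_n=n^{-1/2}$ & $m_n\to\infty$ & $m_n/\log\log n\to\infty$ & $\sum 1/(nm_n)<\infty$
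\end{tabular}
\end{center}
When the saddle point is unique, the first two columns already give convergence of $X_n$. For a general envelope, a constant step with $m_n=\lceil n^\mu\rceil$, $\mu>0$, solves the class almost surely exactly when $\Ebb R^{1+1/\mu}<\infty$.

\begin{remark}
For strictly coherent problems and $m_n=1$, Theorem \ref{thm:main}(c) gives almost sure convergence under $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The proof of sufficiency in (c) uses only a bound on the conditional variance. For Lipschitz $g$, it thus upgrades \cite[Theorem 3]{MAM} from high probability to probability one.
\end{remark}

\begin{remark}
The strictly coherent case is close to the ODE method, where logarithmic step conditions \cite{Ben} and necessary and sufficient pathwise noise conditions \cite{WCK} are known. Logarithmic thresholds also occur in simulated annealing \cite{Haj} and in variable-sample methods \cite{HdM}. The coherent case with vanishing steps lies outside the ODE method: the limiting flow may cycle, and the ODE time spanned by an epoch tends to infinity.
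\end{remark}

Next, we show that growing batches can be replaced by separated steps, even in the presence of constraints.

\begin{theorem}\label{thm:one}
Let $R$ be bounded. Run one-sample OMD with $\gamma_n$ nonincreasing and $\eta_n\to0$. Then statements (a) and (b) of Theorem \ref{thm:main} hold for the coherent class. In particular, if $\tau_n=\sum_{k\le n}\gamma_k\eta_k\to\infty$ and $\eta_n/\gamma_n$ is nondecreasing, the class is solved
\[
\text{in probability}\iff\frac{\eta_n}{\gamma_n}\to\infty,\qquad\quad
\text{almost surely}\iff\frac{\eta_n}{\gamma_n\log\tau_n}\to\infty .
\]
\end{theorem}

Finally, take OMD with $\eta_n=\gamma_n$ and $m_n=1$. For the coherent clock, \eqref{P} is then incompatible with $\tau_n\to\infty$, in line with the counterexample of \cite{H20}. Limit laws are known for constant steps under a form of strong monotonicity \cite{V23}. Unconstrained bilinear problems have been studied through diffusion approximations \cite{C24} and, with separated steps, central limit theorems \cite{CLT}. The following result identifies the limit in the presence of constraints.

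\begin{theorem}\label{thm:law}
Let $f(x)=x_1^\top Ax_2$ with $A$ square and invertible, let $0$ be interior to $\Xcal$, and let $h=\frac12\|\cdot\|^2$. Write $g(x)=Jx$ and
\[
\Mcal=\{x: e^{tJ}x\in\Xcal\text{ for all }t\in\mathbb{R}\}.
\]
Run OMD with $m_n=1$, $\eta_n=\gamma_n\to0$ and $\sum\gamma_n^2=\infty$. Suppose that the errors are i.i.d., bounded and centered, with covariance $\sigma^2I$, $\sigma>0$. Then, from every initial point, $X_n$ converges in distribution to the law $\nu$ with density proportional to
\[
\exp\big(-\|Jx\|^2/(2\sigma^2)\big)\,\mathbf 1_{\Mcal}(x).
\]
\end{theorem}

For $f=x_1x_2$ on $[-1,1]^2$, the limit is $N(0,\sigma^2I)$ conditioned on the unit disc, whatever the rate at which such steps vanish.

\section{Conclusions and Future Work}

The mode in which stochastic OMD solves a class of problems is decided by the noise that it accumulates per epoch. Passing from strict coherence to coherence changes only the clock that defines the epochs. Our criteria are worst-case over a class, and an individual problem may need less. Regularizers whose gradient is not Lipschitz, such as the entropy, are outside our assumptions. It would be interesting to have problem-by-problem criteria, and to extend Theorem \ref{thm:law} to nonlinear problems.

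\newpage
\section{Appendix}

Positive constants $c,C$ may change from line to line and do not depend on $n$ or $r$. We write
\[
e_n=\ghat_n-g(X_n),\qquad U_n=\rhat_n-g(Y_n).
\]
Let $\bar w=\sup_nw_n$. The sum of $w_n$ over $N$ consecutive epochs lies between $N-\bar w$ and $N+\bar w$. Since $\gamma_n^2\le\gamma_n\eta_n\le Cw_n$, both $v_r$ and $\sum_{I_r}\gamma_n\eta_n$ are bounded.

\subsection{Proof of Theorem \ref{thm:main}}

We use $D(p,x)\ge\frac K2\|p-x\|^2$ and two standard properties of the prox-mapping (\cite[Appendix B]{M19}, \cite[Lemma 2]{MAM}):
\begin{gather}
\ip{y}{x^+-p}\le D(p,x)-D(p,x^+)-D(x^+,x)\quad\text{for }x^+=P_x(-y),\ p\in\Xcal,\label{eq:three}\\
K\|P_x(y)-P_{x'}(y')\|\le\|y-y'\|+L_h\|x-x'\|.\label{eq:lip}
\end{gather}
Define the noiseless steps $\bar Y_n=P_{X_n}(-\eta_ng(X_n))$ and $\bar X_n=P_{X_n}(-\gamma_ng(Y_n))$. The first two lemmas are deterministic and hold for arbitrary errors $e_n,U_n$.

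\begin{lemma}\label{lem:step}
For all large $n$ and all $p\in\Xcal$,
\begin{align*}
D(p,X_{n+1})\le{}& D(p,X_n)-\gamma_n\ip{g(\bar Y_n)}{\bar Y_n-p}-c\frac{\gamma_n}{\eta_n}\|\bar Y_n-X_n\|^2\\
&-\gamma_n\ip{U_n}{\bar X_n-p}+C\big(\gamma_n^2\|U_n\|^2+\gamma_n\eta_n\|e_n\|\big).
\end{align*}
\end{lemma}

\begin{proof}
Drop the index and write $X^+=X_{n+1}$. By \eqref{eq:three},
\begin{align*}
D(p,X^+)-D(p,X)\le{}&-\gamma\ip{g(\bar Y)}{\bar Y-p}+\big[\gamma\ip{g(\bar Y)}{\bar Y-X^+}-D(X^+,X)\big]\\
&-\gamma\ip{g(Y)-g(\bar Y)}{X^+-p}-\gamma\ip{U}{X^+-p}.
\end{align*}
Put $q=\|\bar Y-X\|^2+\|X^+-\bar Y\|^2$. Apply \eqref{eq:three} to $\bar Y$ with comparison point $X^+$ and multiply by $\gamma/\eta\le1$. This gives
\[
\gamma\ip{g(X)}{\bar Y-X^+}-D(X^+,X)\le-\gamma Kq/(2\eta).
\]
Also $\ip{g(\bar Y)-g(X)}{\bar Y-X^+}\le L_gq/2$. The bracket is therefore at most $-\gamma(K-\eta L_g)q/(2\eta)$. For the last two terms use $\|Y-\bar Y\|\le\eta\|e\|/K$ and $\|X^+-\bar X\|\le\gamma\|U\|/K$, which follow from \eqref{eq:lip}.
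\end{proof}

Let $\Delta_r$ be the maximum, over intervals $I\subset I_r$, of
\[
\Big|\sum_{n\in I}\gamma_n\ip{U_n}{\bar X_n}\Big|+\Big\|\sum_{n\in I}\gamma_nU_n\Big\|+\sum_{n\in I}\gamma_n^2\|U_n\|^2+\sum_{n\in I}\gamma_n\eta_n\|e_n\| .
\]
On any such interval, the second line in Lemma \ref{lem:step} sums to at most $C\Delta_r$, simultaneously for all $p$.

\begin{lemma}\label{lem:stable}
Consider an instance of either class and suppose that its clock diverges. For every $\e>0$ there are deterministic $N$, $r_0$ and $\delta>0$ such that, for $r\ge r_0$,
\[
\max_{r-N\le s\le r}\Delta_s\le\delta\quad\Longrightarrow\quad\dist(X_n,\Xcal^*)\le\e\ \text{ for all }n\in I_r .
\]
\end{lemma}

\begin{proof}
Each $x^*\in\Xcal^*$ satisfies $x^*=P_{x^*}(-\eta_ng(x^*))$, so $\|\bar Y_n-x^*\|\le C\|X_n-x^*\|$ by \eqref{eq:lip}. By Condition 3 there is $\rho(x^*)\in(0,K\e^2/2]$ such that
\begin{equation}\label{eq:local}
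D(x^*,X_n)\le\rho(x^*)\quad\Longrightarrow\quad\ip{g(\bar Y_n)}{\bar Y_n-x^*}\ge0 .
\end{equation}
The set $\Xcal^*$ is compact. Cover it by finitely many relatively open sets $\{D(x_i^*,\cdot)<\rho_i/2\}$, where $\rho_i=\rho(x_i^*)$, and call their union $O$.

Let $p$ be as in Condition 2. We claim that
\begin{equation}\label{eq:gain}
X_n\notin O\quad\Longrightarrow\quad\gamma_n\ip{g(\bar Y_n)}{\bar Y_n-p}+\frac{\gamma_n}{\eta_n}\|\bar Y_n-X_n\|^2\ge cw_n .
\end{equation}
Both terms on the left are nonnegative. For the coherent clock it suffices to bound $\|P_x(-\eta g(x))-x\|/\eta$ from below, for $x\notin O$ and $0<\eta\le\sup_n\eta_n$. Suppose this ratio tends to zero along a sequence $(x_j,\eta_{(j)})$ with $x_j\to x\notin O$. The corresponding prox points $y_j$ satisfy
\[
\Big\langle g(x_j)+\frac{\nabla h(y_j)-\nabla h(x_j)}{\eta_{(j)}},\,z-y_j\Big\rangle\ge0\qquad\text{for all }z\in\Xcal .
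\]
Since $\nabla h$ is Lipschitz, the limit $x$ solves (SVI), which contradicts Condition 1.

For the strictly coherent clock, points outside $O$ are at distance at least some $2\theta>0$ from $\Xcal^*$. Either $\|\bar Y_n-X_n\|\ge\theta$, and the second term is at least $c\gamma_n$, or $\dist(\bar Y_n,\Xcal^*)\ge\theta$, and the first term is at least $c\gamma_n$ by compactness. This proves \eqref{eq:gain}.

If $X_n\notin O$ throughout the epochs $r-N,\dots,r-1$, then Lemma \ref{lem:step} and \eqref{eq:gain} give
\[
0\le\max_{x\in\Xcal}D(p,x)-c(N-\bar w)+CN\delta .
\]
This is false if we choose $N$ large and then $\delta$ small. Hence $D(x_i^*,X_a)<\rho_i/2$ for some $i$ and some time $a$ in these epochs. Decrease $\delta$ so that $C(N+1)\delta\le\min_i\rho_i/2$. Lemma \ref{lem:step} at $x_i^*$, together with \eqref{eq:local}, shows by induction that $D(x_i^*,X_n)\le\rho_i$ from time $a$ to the end of $I_r$. Thus $\|X_n-x_i^*\|\le\e$ on $I_r$.
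\end{proof}

The third lemma transfers convergence from $Z_r$ to martingales. It uses the classical method of symmetrization and convex domination; see \cite{KW}. Enumerate the pairs $(n,i)$ in order by a single index $k$, and put $a_k=\gamma_n/m_n$. Let $B_r$ be the set of indices in epoch $r$, so that $v_r=\sum_{B_r}a_k^2$ and $Z_r=\sum_{B_r}a_k\zeta_k$.

\begin{lemma}\label{lem:mart}
Condition \eqref{P} holds if and only if $Z_r\to0$ in probability. In particular, \eqref{AS} implies \eqref{P}. Moreover, let $\xi_k$ be real variables adapted to $(\Gcal_k)$, with $\Pbb(|\xi_k|>t\mid\Gcal_{k-1})\le\Pbb(R>t)$ for all $t$. Then
\[
M_r:=\max_{\text{intervals }B\subset B_r}\Big|\sum_{k\in B}a_k\big(\xi_k-\Ebb[\xi_k\mid\Gcal_{k-1}]\big)\Big|
\]
tends to zero in probability under \eqref{P}, and almost surely under \eqref{AS}.
\end{lemma}

\begin{proof}
We use L\'evy's inequalities. For independent symmetric summands with sum $S$, the largest summand and the largest partial sum each exceed $t$ in absolute value with probability at most $2\Pbb(|S|>t)$.

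If $Z_r\to0$ in probability, the first of these gives $\max_{B_r}a_k\to0$. Since $0<\Ebb\cos(a\zeta)\le e^{-ca^2}$ for small $a$, we get $\Ebb\cos Z_r\le e^{-cv_r}$ for large $r$, and so $v_r\to0$. Conversely, $\Ebb Z_r^2+\Ebb M_r^2\le Cv_r$ by Doob's inequality. This proves all assertions about convergence in probability.

Assume \eqref{AS}. L\'evy's inequality and the two Borel--Cantelli lemmas give
\begin{equation}\label{eq:jumps}
\sum_k\Pbb(a_kR>\e)<\infty\qquad\text{for every }\e>0 .
\end{equation}
Let $\chi$ be the projection onto $[-1,1]$, take the $\zeta_k$ independent of $(\Gcal_k)$, and set
\[
d_k=\chi(a_k\xi_k)-\Ebb[\chi(a_k\xi_k)\mid\Gcal_{k-1}],\qquad z_k=\chi(a_k\zeta_k),\qquad Z_r'=\sum_{k\in B_r}z_k .
\]
By \eqref{eq:jumps}, almost surely $\chi$ changes only finitely many terms. It changes the conditional means in epoch $r$ by at most $v_r\Ebb R^2\to0$ in total. It therefore suffices to treat the partial sums of the $d_k$. Also $Z_r'\to0$ almost surely, so by independence $\sum_r\Pbb(|Z_r'|>\e)<\infty$ for every $\e>0$.

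Let $\phi$ be convex. For a bounded variable $V$, an independent copy $V'$ and an independent sign $s$,
\[
\Ebb\phi(V-\Ebb V)\le\Ebb\phi(s(V-V'))\le\Ebb\phi(2sV)=\tfrac12\Ebb\big[\phi(2|V|)+\phi(-2|V|)\big].
\]
The last bracket is nondecreasing in $|V|$. Hence $\Ebb[\phi(d_k)\mid\Gcal_{k-1}]\le\Ebb\phi(2z_k)$. Replacing the $d_k$ by the $2z_k$ one at a time, starting from the last, yields $\Ebb\phi(\sum_{B_r}d_k)\le\Ebb\phi(2Z_r')$. With $\phi(x)=(|x|-2\e)_+$, Doob's inequality gives
\[
\Pbb\Big(\max_j\Big|\sum_{k\in B_r,\,k\le j}d_k\Big|>3\e\Big)\le\frac2\e\,\Ebb(|Z_r'|-\e)_+ .
\]
Consider the first partial sum of $Z_r'$ that exceeds $\e$ in absolute value. Its overshoot is at most $1$, and the remaining summands are independent of the past. Therefore
\[
\Ebb(|Z_r'|-\e)_+\le2\Pbb(|Z_r'|>\e)\big(1+(v_r\Ebb R^2)^{1/2}\big).
\]
This is summable in $r$, and the Borel--Cantelli lemma completes the proof.
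\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove \textbf{(i)} sufficiency in (a) and (b), \textbf{(ii)} necessity in (a) and (b), and \textbf{(iii)} part (c).

\medskip
\noindent\textbf{(i)} By Lemma \ref{lem:stable} it suffices to show that $\Delta_r\to0$. Limits in this step are in probability under \eqref{P} and almost sure under \eqref{AS}. The point $\bar X_n$ is bounded and is determined before the calls at $Y_n$. Lemma \ref{lem:mart} therefore applies, coordinate by coordinate, to the first two terms of $\Delta_r$.

For the other two terms, let $\psi_\delta(y)=(\delta^2+\|y\|^2)^{1/2}-\delta$. This function is $1$-Lipschitz, with Hessian at most $I/\delta$. Write $\psi_1(\gamma_nU_n)$ as a telescoping sum, adding the errors $a_kW_k$ of the batch one at a time. Each increment is at most $a_k\|W_k\|$ in absolute value and has conditional mean at most $a_k^2\Ebb R^2/2$. Lemma \ref{lem:mart} gives
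\[
\sum_{I_r}\psi_1(\gamma_nU_n)\le Cv_r+o(1)\to0 .
\]
Since $\|y\|^2=\psi_1(y)(\psi_1(y)+2)$, the third term of $\Delta_r$ tends to zero.

Apply the same telescoping to $\gamma_n\eta_n\psi_\delta(e_n)$. Its increments are at most $Ca_k\|W_k\|$ in absolute value, with conditional means at most $C\gamma_n\eta_n/(\delta m_n^2)$. Hence
\[
\sum_{I_r}\gamma_n\eta_n\|e_n\|\le\delta\sum_{I_r}\gamma_n\eta_n+\frac C\delta\sum_{I_r}\frac{\gamma_n\eta_n}{m_n}+o(1).
\]
The second sum on the right tends to zero. This is clear if $m_n\to\infty$, and the sum is at most $Cv_r$ if $\eta_n\le C\gamma_n$. As $\delta>0$ is arbitrary, $\Delta_r\to0$.

\medskip
\noindent\textbf{(ii)} Take $\Xcal=[-b,b]^2$ and $h=\frac12\|\cdot\|^2$. Let $f=\kappa x_1x_2$ for the coherent class and $f=\kappa(x_1^2-x_2^2)/2$ for the strictly coherent class. We will choose $b$ first, and then $\kappa\in(0,1]$ small, always with $\kappa\sup_n\eta_n<1$. The only saddle point is $0$. Let the errors be i.i.d.\ copies of $R(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ is a uniform angle independent of $R$.

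Put $X_n'=X_n-\gamma_ng(Y_n)$ and $\ell_n=\kappa w_n(2b+\|e_n\|)$. Then $\|X_n'\|\ge\|X_n\|-\ell_n$. In the strictly coherent case this holds because $\|g\|\le2\kappa b$. In the bilinear case it holds because $g(X_n)\perp X_n$ and $\|g(Y_n)-g(X_n)\|\le\kappa\eta_n\|\ghat_n\|$.

Let $u_n=X_n'/\|X_n'\|$, or a fixed unit vector if $X_n'=0$, and let $s_n=-\gamma_n\ip{U_n}{u_n}$. Projection onto $\Xcal$ either fixes a point or returns one of norm at least $b$. Thus
\begin{equation}\label{eq:radial}
\|X_{n+1}\|\ge\min\{b,\ \|X_n\|+s_n-\ell_n\}.
\end{equation}
For $I=[a,a')$, let $S=\sum_Is_n$ and $L=\sum_I\ell_n$, and let $S^*$ be the largest absolute sum of the $s_n$ over a subinterval. Iterating \eqref{eq:radial} gives
\begin{equation}\label{eq:iter}
\|X_{a'}\|\ge\min\{\|X_a\|+S,\ b-S^*\}-L .
\end{equation}
By rotation invariance, the projections on $u_n$ of the individual errors in $\rhat_n$ form an i.i.d.\ sequence with the law of $R\cos\vartheta$. This sequence is independent of $(e_n)$. In particular,
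\begin{equation}\label{eq:mom}
\Ebb(S^*)^2\le C\sum_I\gamma_n^2/m_n,\qquad\Ebb L\le\kappa(2b+\Ebb R)\sum_Iw_n ,
\end{equation}
with $C$ independent of $b$ and $\kappa$. Write $S_r,S_r^*,L_r$ when $I=I_r$. Then $S_r$ has the law of $Z_r$ for the envelope $R|\cos\vartheta|$. There are three cases.

\emph{The clock converges.} Both sums in \eqref{eq:mom} are then bounded uniformly in $I$. Start at $(b/2,0)$. For large $b$ and small $\kappa$, \eqref{eq:iter} gives $\Pbb(\|X_n\|\ge b/4)\ge1/2$ for every $n$.

\emph{The clock diverges and \eqref{P} fails.} By Lemma \ref{lem:mart} and symmetry, there is $\e>0$ with $\Pbb(S_r>\e)\ge\e$ for infinitely many $r$. By \eqref{eq:mom} we can choose $b$, and then $\kappa$, so that $\Pbb(b-S_r^*<\e)\le\e/3$ and $\Pbb(L_r>\e/2)\le\e/3$ for all $r$. Then \eqref{eq:iter} gives $\Pbb(\|X_n\|\ge\e/2)\ge\e/3$ for infinitely many $n$.

\emph{The clock diverges, \eqref{P} holds and \eqref{AS} fails.} Using independent uniform angles, split
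\[
\zeta_k=\zeta_k\mathbf 1\{|\cos\vartheta_k|\ge|\sin\vartheta_k|\}+\zeta_k\mathbf 1\{|\cos\vartheta_k|<|\sin\vartheta_k|\}.
\]
Both pieces are symmetric, and their absolute values are dominated in distribution by $\sqrt2R|\cos\vartheta|$. If $S_r\to0$ almost surely, Lemma \ref{lem:mart} with the envelope $R|\cos\vartheta|$ would give $Z_r\to0$ almost surely. Hence $\sum_r\Pbb(S_r>\e)=\infty$ for some $\e\in(0,1)$.

Take $b=1$, and $\kappa$ such that $\Pbb(L_r\le\e/2)\ge1/2$ for all $r$. The events $\{S_r>\e,\ L_r\le\e/2\}$ are independent and their probabilities have an infinite sum. Almost surely infinitely many of them occur. On each, \eqref{eq:radial} produces an iterate of norm at least $\e/2$. Thus $\limsup_n\|X_n\|\ge\e/2$ almost surely. Since $X_n\to0$ in probability by step (i), this also proves the last assertion of the theorem.

\medskip
\noindent\textbf{(iii)} Let $\eta_n=\gamma_n$, $\tau_n\to\infty$ and $\sum\gamma_n^2/m_n<\infty$. Almost surely $\sum\gamma_n^2(\|U_n\|^2+\|e_n\|^2)<\infty$, and the $L^2$-bounded martingales
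\[
\sum\gamma_nU_n,\qquad\sum\gamma_n\ip{U_n}{\bar X_n},\qquad\sum\gamma_n\ip{U_n}{Y_n}
\]
converge. Fix such an outcome. Then $\Delta_r\to0$, with Cauchy--Schwarz used for its last term. So $\dist(X_n,\Xcal^*)\to0$, and $\|Y_n-X_n\|\le C\dist(X_n,\Xcal^*)+\gamma_n\|e_n\|/K\to0$.

By \cite[Proposition B.4(b)]{M19}, restated as \cite[Lemma 3]{MAM}, for every $p\in\Xcal$,
\[
D(p,X_{n+1})\le D(p,X_n)-\gamma_n\ip{\rhat_n}{Y_n-p}+\frac{\gamma_n^2}{2K}\|\rhat_n-\ghat_n\|^2-\frac K2\|Y_n-X_n\|^2 .
\]
Since $L_g\limsup\gamma_n<K$, Young's inequality gives, for large $n$,
\[
D(p,X_{n+1})\le D(p,X_n)-\gamma_n\ip{g(Y_n)}{Y_n-p}-\gamma_n\ip{U_n}{Y_n-p}+C\gamma_n^2(\|U_n\|^2+\|e_n\|^2).
\]
On the fixed outcome, the last two terms form a convergent series for every $p$ at once. We may therefore take $p$ to be a cluster point of $X_n$, which lies in $\Xcal^*$.

For small $\rho>0$ and large $n$, Condition 3 shows that $D(p,X_n)\le\rho$ implies $\ip{g(Y_n)}{Y_n-p}\ge0$. Choose a large time $a$ such that $D(p,X_a)\le\rho/2$ and all partial sums of the series from $a$ on are at most $\rho/2$. By induction $D(p,X_n)\le\rho$ for all $n\ge a$. Hence $X_n\to p$.

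Conversely, $\tau_n\to\infty$ is necessary by (a). Suppose that $\sum\gamma_n^2/m_n=\infty$. Take $f=0$ on $[-b,b]^2$, which belongs to both classes, and the Euclidean $h$. Let the errors be i.i.d.\ copies of $(\chi(\zeta),0)$. The first coordinate $x_n$ of $X_n$ is a symmetric random walk projected onto $[-b,b]$.

There are arbitrarily late intervals $I=[a,a')$ with $1\le\sum_I\gamma_n^2/m_n\le C$. Define $S$ and $S^*$ from the increments of the free walk on $I$. The variance of $S$ is bounded below and its fourth moment is bounded above. By the Paley--Zygmund inequality, $\Pbb(S>\e)=\Pbb(S<-\e)\ge\e$ for a fixed $\e>0$. As in \eqref{eq:iter}, $x_a\le0$ implies $x_{a'}-x_a\ge\min\{S,b-S^*\}$, and the case $x_a>0$ is symmetric. For large $b$ we get $\Pbb(|x_{a'}-x_a|\ge\e)\ge\e/2$. So $X_n$ is not Cauchy in probability.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
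Call an epoch \emph{full} if $\sum_{I_r}w_n\ge1/2$. The weights of the epochs are bounded and their average tends to $1$, so full epochs have positive lower density.

(a) This follows from $v_r=\sum_{I_r}w_nT_n$.

(b) Assume \eqref{AS}, so that $v_r\to0$. Write $\zeta_{n,i}$ as a fair sign times a copy of $R$. In a full epoch, change the law of each sign so that its mean is $\theta w_n/\gamma_n$, where $\theta>0$ is small. Under the new law $\mathbb Q$, the sum $Z_r$ has mean at least $\theta\Ebb R/2$ and variance at most $v_r\Ebb R^2$. The event $E_r=\{Z_r>\theta\Ebb R/4\}$ thus has $\mathbb Q(E_r)\ge1/2$ for large $r$. The relative entropy satisfies
\[
\mathrm{KL}(\mathbb Q\|\Pbb)\le\sum_{I_r}m_n(\theta w_n/\gamma_n)^2=\theta^2\sum_{I_r}w_n/T_n .
\]
From $\mathbb Q(E_r)\log(1/\Pbb(E_r))\le\mathrm{KL}(\mathbb Q\|\Pbb)+\log2$ we obtain $\Pbb(E_r)\ge\frac14e^{-C\theta^2/T_n}$ for every large full epoch completed by time $n$. Summing over these epochs shows that $\tau_ne^{-C\theta^2/T_n}$ is bounded. Hence $\limsup T_n\log\tau_n\le C\theta^2$, and $\theta$ is arbitrary.

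For the converse, let $\bar T_r=\max_{I_r}T_n=o(1/\log r)$ on nonempty epochs. We have $v_r\le C\bar T_r$, and $a_k=T_nw_n/\gamma_n\le C\bar T_r$ on $B_r$. Bernstein's inequality gives $\Pbb(|Z_r|>\e)\le2e^{-c\e^2/\bar T_r}$ for $\e\le1$, which is summable.

(c) Necessity is \eqref{eq:jumps}. For sufficiency, discard the summands that exceed $\e/j$ in absolute value and apply Bennett's inequality:
\[
\Pbb(|Z_r|>\e)\le\sum_{k\in B_r}\Pbb(a_kR>\e/j)+2\big(e\,j\,v_r\Ebb R^2/\e^2\big)^j .
\]
Since $v_r=O(r^{-c})$, the right side is summable for $j>1/c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{proof}
For sufficiency, only the last term of $\Delta_r$ needs a new argument. The vectors $\rhat_n$, $\ghat_n$ and $e_n$ are uniformly bounded, so $\|Y_n-X_n\|\le C\eta_n$ and $\|X_{n+1}-X_n\|\le C\gamma_n$. By \eqref{eq:avg},
\[
e_{n+1}=(1-\eta_n)e_n+\eta_nU_n+O(\eta_n^2+\gamma_n).
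\]
Square this identity, multiply by $\gamma_n$ and use $\gamma_{n+1}\le\gamma_n$:
\[
\gamma_n\eta_n\|e_n\|^2\le\gamma_n\|e_n\|^2-\gamma_{n+1}\|e_{n+1}\|^2+2\gamma_n\eta_n(1-\eta_n)\ip{e_n}{U_n}+C(\gamma_n\eta_n^2+\gamma_n^2).
\]
Sum over $I_r$. The telescoping part and the last term contribute at most $C(\max_{I_r}\eta_n+v_r)\to0$. The martingale part tends to zero in the required mode by Lemma \ref{lem:mart}. By Cauchy--Schwarz, $\sum_{I_r}\gamma_n\eta_n\|e_n\|\to0$ in that mode. Lemma \ref{lem:stable} now applies.

For necessity, repeat step (ii) of the proof of Theorem \ref{thm:main}. Here $\|\ghat_n\|\le2b+\|R\|_\infty$, so \eqref{eq:radial} holds with the deterministic $\ell_n=\kappa w_n(2b+\|R\|_\infty)$, and independence from $(e_n)$ is not needed. The last assertion is Corollary \ref{cor} with $T_n=\gamma_n/\eta_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\begin{proof}
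The matrix $J$ is skew-symmetric and $Q=J^\top J$ is positive definite. The set $\Mcal$ is compact and convex, and contains a ball of radius $\rho>0$ around $0$. Both $\Mcal$ and $\nu$ are invariant under the rotations $e^{tJ}$.

Fix $H>0$. For large $n$, let $a$ be the largest index with $\sum_{j=a}^{n-1}\gamma_j^2\ge H+1$. For $a\le j\le n$ put
\[
s_j=\sum_{i=a}^{j-1}\gamma_i^2,\qquad t_j=\sum_{i=a}^{j-1}\gamma_i .
\]
As $n\to\infty$ we have $a\to\infty$ and $s_n\to H+1$. Below, $o(1)$ denotes a quantity that tends to zero in probability, uniformly over this window. We \textbf{(i)} pass to a rotating frame, \textbf{(ii)} show that the iterates stay near $\Mcal$, and \textbf{(iii)} compare them with a reflected diffusion.

\medskip
\noindent\textbf{(i)} Let $k_j=X_j-\gamma_j\rhat_j-X_{j+1}$ and $k_j'=X_j-\gamma_j\ghat_j-Y_j$ be the corrections made by the two projections. We have $\ip{k_j}{X_{j+1}-z}\ge0$ for $z\in\Xcal$, hence $\ip{k_j}{X_{j+1}}\ge\rho\|k_j\|$. Since $\ip{JY_j}{X_j}=O(\gamma_j)$,
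\[
\|X_{j+1}\|^2\le\|X_j\|^2-2\gamma_j\ip{U_j}{X_j}+C\gamma_j^2-2\rho\|k_j\| .
\]
So $\Ebb\sum_j\|k_j\|$ over the window is bounded in $n$. The variable $\|k_j'\|$ has the same law as $\dist(X_j-\gamma_jJX_j-\gamma_jU_j,\Xcal)$, which is at most $\|k_j\|+C\gamma_j^2$. So $\Ebb\sum_j\|k_j'\|$ is bounded too.

The iteration reads
\[
X_{j+1}=(I-\gamma_jJ+\gamma_j^2J^2)X_j-\gamma_jU_j+\gamma_j^2Je_j+\gamma_jJk_j'-k_j .
\]
Put $V_j=e^{t_jJ}X_j$ and $\lambda_j=e^{t_{j+1}J}k_j$. As $e^{\gamma J}(I-\gamma J+\gamma^2J^2)=I-\frac12\gamma^2Q+O(\gamma^3)$,
\[
V_{j+1}=V_j-\tfrac12\gamma_j^2QV_j-\lambda_j+e^{t_{j+1}J}\big(-\gamma_jU_j+\gamma_j^2Je_j+\gamma_jJk_j'\big)+O(\gamma_j^3).
\]
For $s\in[s_j,s_{j+1})$, set $V(s)=V_j$ and $\Lambda(s)=\sum_{a\le i<j}\lambda_i$. Define $G$ by
\[
V(s)=V(0)-\tfrac12\int_0^sQV(u)\,du+G(s)-\Lambda(s).
\]
The partial sums of the terms in $e_j$ form a martingale of variance $O(\sum\gamma_j^4)\to0$. Those of the terms in $k_j'$ and of the remainders are $o(1)$ as well. Thus $G$ is within $o(1)$ of a walk with independent centered increments of size $O(\gamma_j)$ and covariance $\sigma^2\gamma_j^2I$. By the Lindeberg form of Donsker's theorem and Skorokhod's representation, we may couple $G$ with a Brownian motion $\beta$ so that $\sup_s\|G(s)-\sigma\beta(s)\|=o(1)$. We also record that
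\begin{equation}\label{eq:normal}
\ip{\lambda_j}{V_{j+1}-z}\ge0\ \text{ for }z\in\Mcal,\qquad\ip{\lambda_j}{V_{j+1}}\ge\rho\|\lambda_j\| .
\end{equation}

\medskip
\noindent\textbf{(ii)} Fix $\bar t<\infty$ and consider indices $i\le j$ with $t_j-t_i\le\bar t$. Then $s_j-s_i\to0$ uniformly, so
\begin{equation}\label{eq:short}
V_j=V_i-\sum_{l=i}^{j-1}\lambda_l+o(1).
\end{equation}
Expand the squared distance from $V_i-\sum_l\lambda_l$ to $z\in\Mcal$ one summand at a time. Since $\sum_l\|\lambda_l\|$ is bounded in probability, we get
\[
\|V_j-z\|^2+2\sum_{l=i}^{j-1}\ip{\lambda_l}{V_{l+1}-z}\le\|V_i-z\|^2+o(1).
\]
By \eqref{eq:normal}, it follows that
\begin{equation}\label{eq:two}
\dist(V_j,\Mcal)\le\dist(V_i,\Mcal)+o(1),\qquad\sum_{l=i}^{j-1}\|\lambda_l\|\le C_0+o(1),
\end{equation}
where $C_0=\max_{\Xcal}\|x\|^2/(2\rho)$ does not depend on $\bar t$.

Fix $\delta>0$. Each half-orbit of the group $e^{tJ}$ is dense in the full orbit. By compactness there are $t_*,\delta'>0$ with the following property: if $x\in\Xcal$ and $\dist(x,\Mcal)\ge\delta$, then $\dist(e^{-tJ}x,\Xcal)\ge\delta'$ for some $t\in[0,t_*]$.

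Consider a stretch of $t$-length between $t_*$ and $t_*+1$ that starts at an index $i$ with $\dist(V_i,\Mcal)\ge\delta$. All iterates lie in $\Xcal$, so \eqref{eq:short} forces $\sum\|\lambda_l\|\ge\delta'-o(1)$ on the stretch. Fix an integer $N>C_0/\delta'$. For large $n$, every $j$ with $s_j\ge1/2$ is the end of $N$ consecutive stretches of this length inside the window. By the second bound in \eqref{eq:two}, with probability tending to one, every such group contains a stretch that starts within $\delta$ of $\Mcal$. The first bound then gives $\dist(V_j,\Mcal)\le\delta+o(1)$. As $\delta$ is arbitrary,
\begin{equation}\label{eq:near}
\sup_{1\le s\le s_n}\dist(V(s),\Mcal)=o(1).
\end{equation}

\medskip
\noindent\textbf{(iii)} Consider the reflected equation
\[
d\bar V=-\tfrac12Q\bar V\,ds+\sigma\,d\beta-d\bar\Lambda,\qquad\bar V\in\Mcal,
\]
where $\bar\Lambda$ is continuous, of finite variation, and satisfies $\ip{z-\bar V}{d\bar\Lambda}\le0$ for $z\in\Mcal$. On a convex body it has a unique strong solution \cite{Tan}. The Gibbs measure of its potential, which is $\nu$, is invariant (see \cite{BEL}). Take $\bar V(0)$ with law $\nu$, independent of $\beta$.

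The path $E=V-\bar V-(G-\sigma\beta)$ has finite variation, and $E=V-\bar V+o(1)$. Evaluating $E$ after each jump, we have pathwise
\[
d\|E\|^2\le-\ip{E}{Q(V-\bar V)}\,ds-2\ip{E}{d\Lambda}+2\ip{E}{d\bar\Lambda}.
\]
By \eqref{eq:normal}, $\ip{V-\bar V}{d\Lambda}\ge0$. Also $\ip{V-\bar V}{d\bar\Lambda}\le\dist(V,\Mcal)\|d\bar\Lambda\|$. Let $q>0$ be the least eigenvalue of $Q$. By \eqref{eq:near}, on $[1,s_n]$,
\[
d\|E\|^2\le-q\|E\|^2ds+o(1)\big(ds+\|d\Lambda\|+\|d\bar\Lambda\|\big).
\]
Both total variations are bounded in probability, so Gronwall's inequality gives
\[
\|X_n-e^{-t_nJ}\bar V(s_n)\|^2=\|V_n-\bar V(s_n)\|^2\le e^{-qH}\operatorname{diam}(\Xcal)^2+o(1).
\]
The variable $e^{-t_nJ}\bar V(s_n)$ has law $\nu$. Letting $n\to\infty$ and then $H\to\infty$ proves the theorem.
\end{proof}

\end{document}
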